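\documentclass[a4paper,11pt,oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\rank}{\operatorname{rank}}
\newcommand{\brank}{\operatorname{rank}_\square}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}
\title{Words in groups have subquadratic tensor rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the tensor of any two-letter word $w$ in any finite group $G$ has rank $O(|G|^{2-1/28})$, with an absolute implied constant. A two-layer network of this width, with the square activation, can therefore fit the word operation with zero loss. Shutman, Louidor and Tessler proved the general bound $|G|(|G|-1)+1$ and suggested that the rank should usually be much smaller than $|G|^2$. Our theorem confirms this for all large groups, uniformly in the word. The proof treats large and small conjugacy classes separately. On large classes, conjugation covers the tensor by many copies of one smaller tensor, and these can be computed jointly at a discount. If many elements lie in small classes, then the group has a large subgroup of nilpotency class at most two, which reduces the remaining part to matrix multiplications. The exponent improves to $1.94$ for simple and symmetric groups. For groups of class two the optimal exponent is exactly half the exponent of matrix multiplication.
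\end{abstract}

\maketitle

\section{Introduction, contribution}
\subsection{Background and motivation}
Operations on finite groups are a standard testing ground for the study of how neural networks store algebraic rules. Grokking was discovered on such tasks by Power et al.~\cite{Power}. The weights of trained networks were later described by Fourier analysis for modular addition~\cite{Gromov}, and by representation theory for other groups~\cite{CCN}.

Shutman, Louidor and Tessler~\cite{SLT} replaced the product $ab$ by an arbitrary word $w(a,b)$. They encoded the operation in a $3$-tensor $\delta_{G,w}$, whose rank is the least width at which a two-layer network with product gates fits all the data exactly. Using the fusion rules of $G$, they bounded this rank by a combinatorial quantity, the \emph{box-rank}, and obtained
\begin{equation}\label{e:SLT}
\rank(\delta_{G,w})\le \brank(\delta_{G,w})\le |G|(|G|-1)+1
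\end{equation}
\cite[Proposition 4.4 and Corollary 4.5]{SLT}. Computations in three groups of order at most $32$ led them to their Suggested General Principle~1, which predicts that usually $\rank(\delta_{G,w})\ll|G|^2$.

The right side of~\eqref{e:SLT} is asymptotic to the trivial bound $|G|^2$, and the box-rank itself can be of order $|G|^2$ (Proposition~\ref{p:extra}). Estimates valid for all tensors can only improve the constant, since a generic $n\times n\times n$ tensor has rank at least $n^2/3$. Moreover, the fusion rules tend to exclude less as the word gets longer. To our knowledge, no bound of the form $o(|G|^2)$ was known for general groups and words.

\subsection{Contribution}
Our main result gives a power saving with no assumption on the group or the word.

\begin{theorem}\label{t:main}
There is an absolute constant $C$ such that, for every finite group $G$ and every word $w$,
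\[
\rank(\delta_{G,w})\le C\,|G|^{2-1/28}.
\]
\end{theorem}

The first half of the proof uses only that $w$ commutes with conjugation. This symmetry covers the part of $\delta_{G,w}$ indexed by large conjugacy classes by many copies of a single tensor. Nothing needs to be known about that tensor. Starting from sum-of-squares identities due to Hrube\v{s}~\cite{Hrubes}, we reduce the joint computation of all the copies to two rectangular matrix products.

Conjugation is of little use when many elements have few conjugates. In that case an entropy argument gives a large subgroup of nilpotency class at most two. We partition $G\times G$ into blocks adapted to this subgroup, and compute each block by a direct sum of matrix multiplications.

Each half gives a better exponent for the groups to which it applies alone. We obtain $O(|G|^{1.94})$ for groups with at most $|G|^{2/3}$ conjugacy classes, which include the non-abelian simple groups and the symmetric groups. For groups of class two, and hence for almost all finite groups, we obtain $|G|^{\omega/2+o(1)}$, where $\omega\le 9/4$ is the exponent of matrix multiplication. The exponent $\omega/2$ is optimal.

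Sections~\ref{s:task} and~\ref{s:back} fix notation and list the results we quote. Section~\ref{s:analysis} states the steps towards Theorem~\ref{t:main}, and Section~\ref{s:special} treats the special families. The proofs are in Appendix~\ref{s:proofs}.

\section{Learning task and model}\label{s:task}
A \emph{word} is a finite string in $a,b,a^{-1},b^{-1}$. Evaluating it in a finite group $G$ gives a map $w:G\times G\to G$. We write tensors as trilinear forms, so that the \emph{word tensor} is
\[
\delta_{G,w}=\sum_{a,b\in G}x_a\,y_b\,z_{w(a,b)} .
\]
The rank of a tensor is the least number of terms in an expression of it as a sum of products $\ell(x)\ell'(y)\ell''(z)$ of linear forms. We write $\rank(T)$ when the forms must be real, as in~\cite{SLT}, and $R(T)$ when they may be complex.

The task is to map each pair of one-hot vectors $(1_a,1_b)$ to $1_{w(a,b)}$. For weights $A,B,C\in\bbR^{m\times G}$, the Hadamard model of width $m$ computes $C^T(Ax\odot By)$, where $\odot$ is the entrywise product. It can reach zero square loss on all pairs exactly when $m\ge\rank(\delta_{G,w})$. A two-layer perceptron with the square activation simulates it at twice the width~\cite[Lemma 4.6]{SLT}. Thus Theorem~\ref{t:main} bounds the width needed by both models.

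\section{Background on groups, tensors and matrix multiplication}\label{s:back}
\subsection{Groups}
We write $a^g=g^{-1}ag$ and $[a,g]=a^{-1}a^g$. The conjugacy class of $a$ is $a^G$, its centralizer is $C_G(a)$, and the number of classes is $\kappa(G)$. A group $H$ has \emph{class at most two} if its commutator subgroup $H'$ is central. An \emph{abelian section} of $G$ is an abelian quotient of a subgroup. We use the following form of a lemma of Thompson~\cite{Thompson}.

\begin{lemma}[{\cite[Lemma 2]{Sabatini}}]\label{l:thompson}
If a finite group has an abelian section of order $m$, then it has a subgroup of class at most two and of order at least $m$.
\end{lemma}

\subsection{Tensors}
A \emph{restriction} of $T$ is obtained by a linear substitution in each of its three sets of variables. Rank is subadditive and does not increase under restriction. We write $T^{\oplus p}$ for the sum of $p$ copies of $T$ in disjoint variables. If $T\in(\bbC^G)^{\otimes3}$ and $X,Y\subseteq G$, then $T|_{X\times Y}$ is the restriction which sets $x_a=0$ for $a\notin X$ and $y_b=0$ for $b\notin Y$. Its rank is at most $|X||Y|$.

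Two complex numbers can be multiplied using three real multiplications. Hence the real part of a complex rank-one tensor has real rank at most $3$, and
\begin{equation}\label{e:real}
\rank(T)\le 3R(T)\qquad\text{for every real tensor }T.
\end{equation}

\subsection{Matrix multiplication}
Let $\langle l,m,n\rangle$ be the tensor which multiplies an $l\times m$ matrix by an $m\times n$ matrix. Its rank is symmetric and non-decreasing in $l,m,n$. The exponent $\omega$ satisfies
\[
m^\omega\le R(\langle m,m,m\rangle)\le C_\tau m^\tau\qquad\text{for all }m\ge1\text{ and }\tau>\omega,
\]
see~\cite[Chapter 15]{BCS}. Cutting the matrices into square blocks gives
\begin{equation}\label{e:square}
R(\langle l,m,n\rangle)\le 4C_\tau\, l\,n\,m^{\tau-2}\qquad\text{if }m\le \min(l,n).
\end{equation}
Theorem~\ref{t:main} needs only $\omega<8/3$, which follows from~\cite{CW}. The recent bound $\omega\le9/4$ is proved in~\cite{OpenAI}; see also~\cite{DLSW}.

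We also need the fact that the dual exponent of matrix multiplication exceeds $0.32$~\cite{VXXZ}. It gives $R(\langle l,m,l\rangle)=O_\varepsilon(l^{2+\varepsilon})$ for $m\le l^{0.32}$ and every $\varepsilon>0$. Consequently
\begin{equation}\label{e:rect}
R(\langle l,m,n\rangle)=O_\varepsilon(l^{1+\varepsilon}n)\qquad\text{if }m\le l^{0.32}\text{ and }l\le n .
\end{equation}
Finally, we use Behrend's theorem~\cite{Behrend} that $[N]=\{1,\dots,N\}$ has a subset of size $N^{1-o(1)}$ with no non-constant three-term arithmetic progression.

\section{Analysis}\label{s:analysis}
Put $n=|G|$. For $\theta>0$, the set of elements with few conjugates is
\[
X_\theta=\{a\in G:\ |a^G|<n^\theta\}.
\]
We first bound the part of the word tensor outside $X_\theta\times X_\theta$, and then the part inside.

\subsection{Many copies of one tensor}
A tensor of format $k\times n\times n$ has rank at most $kn$, so $p$ copies of it cost at most $pkn$ if they are computed separately. To do better, we use a matrix identity which tests two indices for equality. The construction is Hrube\v{s}'s~\cite{Hrubes}, with a different choice of parameters.

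\begin{lemma}\label{l:hrubes}
For every $q\ge1$ there are positive integers $k_0=O(q^{3/2})$ and $\rho=O(q^{0.595})$, and matrices $A_1,\dots,A_q\in\bbC^{\rho k_0\times k_0}$ and $B_1,\dots,B_q\in\bbC^{k_0\times\rho k_0}$, such that
\begin{equation}\label{e:hurwitz}
B_sA_{s'}+B_{s'}A_s=\begin{cases}I,&s=s',\\0,&s\ne s'.\end{cases}
\end{equation}
\end{lemma}

Each of the two summands in~\eqref{e:hurwitz} gives rise to one matrix product in the next statement.

\begin{proposition}\label{p:copies}
For all $p,k,n\ge1$ and all $M\in\bbC^k\otimes\bbC^n\otimes\bbC^n$,
\[
R(M^{\oplus p})\le 2R(\langle l,p,n\rangle)\qquad\text{for some }l=O\big(p^{0.798}(k+p)\big).
\]
\end{proposition}

When $p\le k$ and~\eqref{e:rect} applies, the cost is roughly $p^{0.798}kn$ in place of $pkn$.

\subsection{Large conjugacy classes}
Call $T\in(\bbC^G)^{\otimes3}$ \emph{invariant} if $T_{a^g,b^g,c^g}=T_{a,b,c}$ for all $a,b,c,g\in G$. Word tensors are invariant. The classes of size at least $p$ can be covered by $p$ conjugates of a set of about $n/p$ elements, so Proposition~\ref{p:copies} applies to them with $k$ about $n/p$.

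\begin{proposition}\label{p:large}
Let $0<\theta\le0.3$. Every invariant tensor $T\in(\bbC^G)^{\otimes3}$ satisfies
\[
R\big(T-T|_{X_\theta\times X_\theta}\big)=O_\theta\big(n^{2-\theta/5}\big).
\]
\end{proposition}

\subsection{Subgroups of class two}
If $a$ and $b$ normalize a subgroup $L$, then on $La\times Lb$ the word reduces to an operation on $L$ of the following kind. A \emph{twisted word} on $L$ is a map
\[
f(x,y)=\alpha_1(t_1)^{\epsilon_1}\cdots\alpha_r(t_r)^{\epsilon_r}
\quad;\qquad t_i\in\{x,y\},\quad \epsilon_i=\pm1,\quad \alpha_i\in\operatorname{Aut}(L).
\]
Its tensor $\delta_f$ is defined in the same way as $\delta_{G,w}$. In class two its rank is small, however long $f$ is.

\begin{lemma}\label{l:twisted}
Let $\omega<\tau\le3$. If $f$ is a twisted word on a finite group $L$ of class at most two, then $R(\delta_f)\le12C_\tau|L|^{\tau/2}$.
\end{lemma}

The subgroup that we shall find in $G$ need not be normal. We therefore let $L$ depend on the pair $(a,b)$.

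\begin{proposition}\label{p:blocks}
Let $\omega<\tau\le3$, let $H\le G$ have class at most two, and let $X\subseteq G$ and $m>0$. Suppose that for all $a,b\in X$ some subgroup of $H$ of order at least $m$ is normalized by both $a$ and $b$. Then, for every word $w$,
\[
R\big(\delta_{G,w}|_{X\times X}\big)\le 12C_\tau\,\frac{n^2}{m^{2-\tau/2}} .
\]
For $X=X_\theta$ the hypothesis holds with $m=|H|/n^{2\theta}$.
\end{proposition}

\subsection{Small conjugacy classes}
If $X_\theta$ is small, the bound $|X_\theta|^2$ suffices for the remaining part. Otherwise $G$ has many conjugacy classes, and this provides the subgroup $H$. Let
\[
h(G)=\frac1{|G|}\sum_{g\in G}\ln|g^G| .
\]

\begin{lemma}\label{l:entropy}
Every finite group $G$ has a normal subgroup $H$ with $|H:[H,G]|\ge|G|\,e^{-2h(G)}$.
\end{lemma}

A group with many classes may still have large $h(G)$, but then $h$ is small on a suitable centralizer. This leads to the following.

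\begin{proposition}\label{p:subgroup}
If $\kappa(G)\ge\varepsilon|G|$, then $G$ has a subgroup of class at most two and of order at least $\varepsilon^3|G|$.
\end{proposition}

Theorem~\ref{t:main} follows from Propositions~\ref{p:large}, \ref{p:blocks} and~\ref{p:subgroup}, with $\theta=5/28$ and $\tau=8/3$.

\section{The case of special families of groups}\label{s:special}
\subsection{Groups with few conjugacy classes}
Here Proposition~\ref{p:large} is enough, and the operation need not come from a word.

\begin{corollary}\label{c:few}
If $\kappa(G)\le|G|^{2/3}$, then every real invariant tensor on $G$ has rank $O(|G|^{1.94})$. In particular this holds for every word tensor.
\end{corollary}

Guralnick and Robinson~\cite{GR} proved that $\kappa(G)/|G|\le|G:F(G)|^{-1/2}$, where $F(G)$ is the largest nilpotent normal subgroup. The corollary therefore covers all groups with $F(G)=1$, among them the non-abelian simple groups and the symmetric groups of degree at least $5$. Their theorem uses the classification of finite simple groups. The proof of Theorem~\ref{t:main} does not.

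\subsection{Groups with a large normal subgroup of class two}
\begin{corollary}\label{c:normal}
Let $N$ be a normal subgroup of $G$, and let $w$ be any word.
\begin{enumerate}
\item If $N$ is abelian, then $\rank(\delta_{G,w})\le\frac32|G|^2/|N|$. The factor $\frac32$ can be dropped if $N$ has exponent $2$.
\item If $N$ has class at most two, then $\rank(\delta_{G,w})=O_\varepsilon\big(|G:N|^2|N|^{\omega/2+\varepsilon}\big)$ for every $\varepsilon>0$.
\end{enumerate}
\end{corollary}

Part (1) is already useful in small groups. It gives rank at most $3|G|$ for every word in a dihedral group. In $S_4$ it gives $144$ for every word, whereas the box-ranks listed in~\cite{SLT} are $342$ for $a^2b$ and $aba$, and $446$ for $aba^{-1}ba^2b^3ab^{-1}$.

Part (2), with $\omega\le9/4$, gives rank $O_\varepsilon(|G|^{9/8+\varepsilon})$ for all words in all groups of class two. By a theorem of Su and Xia~\cite[Theorem 1.1]{SX}, the proportion of such groups among the isomorphism classes of groups of order at most $x$ tends to $1$ as $x\to\infty$.

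The next example shows that the exponent $\omega/2$ cannot be lowered. It also shows that the box-rank may exceed the rank by a factor of $|G|^{7/8-o(1)}$.

\begin{proposition}\label{p:extra}
Let $G$ be the central product of $d$ dihedral groups of order $8$, a group of class two and order $2^{2d+1}$. Then $\rank(\delta_{G,ab})\ge(|G|/2)^{\omega/2}$. Moreover, $\brank(\delta_{G,w})\ge|G|^2/4$ for every word $w$ in which both letters have odd exponent sum.
\end{proposition}

\section{Related work}
\subsection{Width of networks for group operations}
The closest work is~\cite{SLT}, from which we take the problem and the model. For $w=ab$ the word tensor is that of the group algebra, which splits into matrix algebras. This is the basis of the bounds in~\cite[Section 5]{SLT}. Width bounds for the product of a sequence of group elements appear in~\cite{MKMAM}. These results concern products in which each argument occurs once.

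\subsection{Joint computation of several copies}
Uhlig~\cite{Uhlig} found that many copies of a Boolean function can be cheaper to compute together than separately. Additivity under direct sums was disproved for border rank by Sch\"onhage~\cite{Schonhage} and for rank by Shitov~\cite{Shitov}. Proposition~\ref{p:copies} combines two known devices. One is the construction behind Hrube\v{s}'s sum-of-squares identities with $O(n^{1.62})$ squares~\cite{Hrubes}. The other is the Ruzsa--Szemer\'edi system of triangles obtained from a progression-free set~\cite{RS}, a close relative of which is used in~\cite{CW}. Estimates of the form~\eqref{e:rect} go back to Coppersmith~\cite{Coppersmith}.

\subsection{Stabilizer states}
The tensors in the proof of Lemma~\ref{l:twisted} are tripartite stabilizer states. Their splitting into matrix multiplications is a form of the known decomposition of such states into GHZ states and EPR pairs~\cite{BFG,LG,WJ}. We include a direct proof of the form we need.

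\subsection{Commuting probability}
P.~M.~Neumann~\cite{Neumann} proved that a group with $\kappa(G)\ge\varepsilon|G|$ is close to abelian. In particular it has a subgroup of class at most two whose index is bounded in terms of $\varepsilon$; see~\cite[Theorem 2.4]{Eberhard}. We need the dependence on $\varepsilon$ to be polynomial, and so prove Proposition~\ref{p:subgroup} in the appendix. Lemma~\ref{l:entropy} is a quantitative instance of the theorem of Schlichting~\cite{Schlichting} and Bergman--Lenstra~\cite{BL} on almost normal subgroups. Its proof convolves the extremizers of a functional, as is done for Brascamp--Lieb inequalities~\cite{BCCT} and, with entropy, in~\cite{GGMT}. The passage to a random centralizer adapts a step in Lampert's work on trilinear forms~\cite{Lampert}.

\section{Summary and Discussion}
\subsection{Summary}
Every word operation in every finite group can be implemented exactly at width $O(|G|^{2-1/28})$. The saving comes from conjugation symmetry on large classes and from subgroups of class two on small ones. Neither depends on the length of the word.

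\subsection{The optimal exponent}
The infimum of the exponents for which Theorem~\ref{t:main} holds lies between $\omega/2$ and $2-1/28$. We chose the parameters for simplicity, and we do not know the true value.

\subsection{Training}
Our results concern the existence of weights. They do not show that gradient descent finds them. The constant in Theorem~\ref{t:main} comes from asymptotically fast matrix multiplication, so at the group orders used in experiments only Corollary~\ref{c:normal}(1) gives numerical information.

\appendix
\section{Proofs of statements}\label{s:proofs}
\subsection{Proofs for Section~\ref{s:analysis}}

\begin{proof}[Proof of Lemma~\ref{l:hrubes}]
Let $t$ be the least positive multiple of $4$ with $\binom{16t}{t}\ge q$. Put $r=16t$ and $k_0=2^{r/2}$. There are $k_0\times k_0$ matrices $\gamma_1,\dots,\gamma_r$ which square to $I$ and anticommute in pairs. In terms of the Pauli matrices, one can take
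\[
\sigma_3^{\otimes(i-1)}\otimes\sigma_j\otimes I_2^{\otimes(r/2-i)}\quad;\qquad 1\le i\le r/2,\quad j=1,2 .
\]
For a $t$-element set $S\subseteq[r]$, let $\gamma_S$ be the product of the $\gamma_i$, $i\in S$, in increasing order. Since $4\mid t$,
\[
\gamma_S^2=I,\qquad \gamma_S\gamma_{S'}=(-1)^{|S\cap S'|}\gamma_{S'}\gamma_S .
\]
Let $P$ be the polynomial of degree $t/2$ with roots $0,2,\dots,t-2$ and with $P(t)=1/2$. Define a symmetric matrix by $E(S,S')=P(|S\cap S'|)$. For $S\ne S'$, either $E(S,S')=0$ or $\gamma_S$ and $\gamma_{S'}$ anticommute. Hence
\[
E(S,S')\,(\gamma_S\gamma_{S'}+\gamma_{S'}\gamma_S)
\]
equals $I$ if $S=S'$, and $0$ otherwise. Let $\rho$ be the rank of $E$, and write $E(S,S')=\xi_S^T\eta_{S'}$ with $\xi_S,\eta_{S'}\in\bbC^\rho$. Then $A_S=\eta_S\otimes\gamma_S$ and $B_S=\xi_S^T\otimes\gamma_S$ satisfy~\eqref{e:hurwitz}. We keep any $q$ of the sets $S$.

It remains to estimate the sizes. Let $H_2$ be the binary entropy function. Each column of $E$ is a polynomial of degree at most $t/2$ in the indicator vector of $S$, so
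\[
\rho\le\sum_{j\le t/2}\binom rj\le2^{rH_2(1/32)} .
\]
By the choice of $t$ we have $2^{rH_2(1/16)}=q^{1+o(1)}$. Numerically, $H_2(1/16)>0.33728$ and $H_2(1/32)<0.20063$. Thus $H_2(1/32)/H_2(1/16)<0.595$ and $1/(2H_2(1/16))<3/2$, which gives both bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:copies}]
We first find $q=p^{1/2+o(1)}$ and maps $i,j,s:[p]\to[q]$ such that
\begin{equation}\label{e:triangle}
j(u)=j(v),\quad s(v)=s(t),\quad i(t)=i(u)\qquad\Longrightarrow\qquad u=v=t .
\end{equation}
By Behrend's theorem there are $N=p^{1/2+o(1)}$ and a progression-free set $\Lambda\subseteq[N]$ with $N|\Lambda|\ge p$. Assign distinct pairs $(m_u,\lambda_u)\in[N]\times\Lambda$ to the elements $u\in[p]$. Put $q=3N$ and
\[
i(u)=m_u,\qquad j(u)=m_u+\lambda_u,\qquad s(u)=m_u+2\lambda_u .
\]
The three equations in~\eqref{e:triangle} give $\lambda_u+\lambda_v=2\lambda_t$. So $\lambda_u=\lambda_v=\lambda_t$, and then $m_u=m_v=m_t$. This proves~\eqref{e:triangle}.

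Apply Lemma~\ref{l:hrubes} with this $q$. Pad $M$ with zero slices, so that its first dimension becomes a multiple $k'\le k+k_0$ of $k_0$. Repeating the matrices of the lemma along a block diagonal, we obtain $A_s\in\bbC^{\rho k'\times k'}$ and $B_s\in\bbC^{k'\times\rho k'}$ which still satisfy~\eqref{e:hurwitz}. Set $l=q\rho k'$. Since $q\rho\le p^{0.7975+o(1)}$ and $k_0=O(p)$, we have $l=O(p^{0.798}(k+p))$.

Collect the $x$-variables of the $u$-th copy of $M$ in a column vector $x_u$ of length $k'$. Then
\begin{equation}\label{e:copies}
M^{\oplus p}=\sum_{a,b,c}M_{a,b,c}\,(W_{b,c})_a\quad;\qquad W_{b,c}=\sum_{u\in[p]}x_u\,y_{u,b}\,z_{u,c}.
\end{equation}
By~\eqref{e:hurwitz} and~\eqref{e:triangle},
\[
W_{b,c}=\sum_{\substack{u,v,t\in[p]\\ j(u)=j(v),\ i(u)=i(t)}}\big(B_{s(t)}A_{s(v)}+B_{s(v)}A_{s(t)}\big)\,x_u\,y_{v,b}\,z_{t,c}.
\]
Separating the two summands gives
\begin{equation}\label{e:split}
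W_{b,c}=\sum_{t}z_{t,c}\,B_{s(t)}U_{i(t),b}+\sum_v y_{v,b}\,B_{s(v)}U'_{j(v),c},
\end{equation}
where, for $e\in[q]$,
\begin{align*}
U_{e,b}&=\sum_{v\in[p]}\Big(A_{s(v)}\sum_{u:\ i(u)=e,\ j(u)=j(v)}x_u\Big)\,y_{v,b},\\
U'_{e,c}&=\sum_{t\in[p]}\Big(A_{s(t)}\sum_{u:\ j(u)=e,\ i(u)=i(t)}x_u\Big)\,z_{t,c}.
\end{align*}
The vectors $U_{e,b}$ have length $\rho k'$, and together they form an $l\times n$ matrix $U$. This matrix is the product of an $l\times p$ matrix of linear forms in $x$ with the $p\times n$ matrix $(y_{v,b})$.

Now insert~\eqref{e:split} into~\eqref{e:copies}. The first sum contributes a combination of the entries of $U$ whose coefficients are linear forms in $z$. This is a restriction of $\langle l,p,n\rangle$. The same holds for the second sum, with $y$ and $z$ exchanged. Therefore $R(M^{\oplus p})\le2R(\langle l,p,n\rangle)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:large}]
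We may assume that $n$ is large in terms of $\theta$. Put $X=X_\theta$, $Y=G\setminus X$ and $p=\lceil n^\theta\rceil$. We have
\[
T-T|_{X\times X}=T|_{Y\times G}+T|_{X\times Y},
\]
and the last term is a restriction of $T|_{G\times Y}$. Exchanging the first two factors preserves invariance, so it suffices to bound $R(T|_{Y\times G})$.

Let $\beta=2(\ln n)/p$, so that $1/p\le\beta\le1$. Each conjugacy class $K\subseteq Y$ has at least $p$ elements. Choose $\lceil\beta|K|\rceil\le2\beta|K|$ of them, and let $S$ be the set of all chosen elements. Then $|S|\le4n(\ln n)/p$.

Let $g_1,\dots,g_p$ be independent uniform elements of $G$. A given $a\in Y$ lies in none of the sets $S^{g_u}$ with probability at most $(1-\beta)^p\le n^{-2}$. Hence we can fix $g_1,\dots,g_p$ with $Y=\bigcup_uS^{g_u}$, and then subsets $S_u\subseteq S$ such that the sets $S_u^{g_u}$ partition $Y$. By invariance,
\[
T|_{Y\times G}=\sum_{u=1}^p\ \sum_{a\in S_u}\ \sum_{b,c\in G}T_{a,b,c}\;x_{a^{g_u}}\,y_{b^{g_u}}\,z_{c^{g_u}} .
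\]
This is a restriction of $M^{\oplus p}$, where $M=T|_{S\times G}$ has format $|S|\times n\times n$. Proposition~\ref{p:copies} bounds its rank by $2R(\langle l,p,n\rangle)$, with
\[
l=O\big(p^{0.798}(n(\ln n)/p+p)\big)=O\big(n^{1-0.202\,\theta}\ln n\big).
\]
For large $n$ we may increase $l$ to $\lceil n^{1-0.201\,\theta}\rceil\le n$. Since $0.32\,(1-0.201\,\theta)>0.3\ge\theta$, we then have $p\le l^{0.32}$. Now~\eqref{e:rect}, with $\varepsilon=0.001\,\theta$, gives $R(\langle l,p,n\rangle)=O_\theta(n^{2-\theta/5})$.
\end{proof}

For Lemma~\ref{l:twisted} we need an auxiliary statement. A \emph{bicharacter} of a finite abelian group $V$ is a map $V\times V\to\bbC^\times$ which is a character in each variable.

\begin{lemma}\label{l:bichar}
Let $\sigma$ be a bicharacter of $V$, let $A,B$ be endomorphisms of $V$, and let $\omega<\tau\le3$. Then
\[
T=\sum_{u,v\in V}\sigma(u,v)\,x_u\,y_v\,z_{Au+Bv}
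\]
satisfies $R(T)\le12C_\tau|V|^{\tau/2}$.
\end{lemma}

\begin{proof}
Let $\cM\subseteq\bbC^{V\times V}$ be the space of matrices obtained from $T$ by giving values to the $z$-variables. It is spanned by the matrices
\[
M_\psi(u,v)=\sigma(u,v)\,\psi(Au+Bv),
\]
where $\psi$ runs over the characters of $V$. The identity
\[
\sigma(u,v+t)\,\overline{\sigma(u+s,v+t)}\,\sigma(u+s,v)=\sigma(u,v)\,\overline{\sigma(s,t)}
\]
gives
\[
M_{\psi_1}M_{\psi_2}^*M_{\psi_3}=\Big(\sum_{s,t\in V}\overline{\sigma(s,t)}\,(\psi_3\overline{\psi_2})(As)\,(\psi_1\overline{\psi_2})(Bt)\Big)\,M_{\psi_1\overline{\psi_2}\psi_3}.
\]
So $\cM\cM^*\cM\subseteq\cM$, where a product of spaces means the span of the products. It follows that
\[
\cA=\begin{pmatrix}\cM\cM^*&\cM\\ \cM^*&\cM^*\cM\end{pmatrix}
\]
is an algebra of operators on $\bbC^V\oplus\bbC^V$ which is closed under adjoints. By the structure theorem for such algebras, $\cA$ has a unit $e$, which is an orthogonal projection, and on the range of $e$ it is unitarily equivalent to $\bigoplus_i\bbC^{d_i\times d_i}\otimes I_{m_i}$.

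Let $\Pi$ be the projection onto the first copy of $\bbC^V$. Since $\Pi\cA\subseteq\cA$, the operator $\Pi e$ lies in $\cA$ and so equals $e\Pi e$. Thus $\Pi$ commutes with $e$, and $\Pi e=\bigoplus_i\Pi_i\otimes I_{m_i}$ for some orthogonal projections $\Pi_i$. Let $l_i$ be the rank of $\Pi_i$, and put $n_i=d_i-l_i$. Since $\cM=\Pi\cA(I-\Pi)$, suitable bases of the two copies of $\bbC^V$ bring $\cM$ to the form
\[
\bigoplus_i\bbC^{l_i\times n_i}\otimes I_{m_i},
\]
apart from zero rows and columns. In other words, after changes of variables, $T$ is the direct sum of the tensors $\langle l_i,m_i,n_i\rangle$ with $l_in_i>0$.

Counting rows, columns and the dimension of $\cM$ shows that each of $\sum l_im_i$, $\sum m_in_i$ and $\sum l_in_i$ is at most $|V|$. In particular $\min(l_i,m_i,n_i)\le|V|^{1/2}$. By~\eqref{e:square},
\[
R(T)\le4C_\tau|V|^{(\tau-2)/2}\sum_i(l_im_i+m_in_i+l_in_i)\le12C_\tau|V|^{\tau/2}.\qedhere
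\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:twisted}]
Let $Z$ be the center of $L$. The group $V=L/Z$ is abelian. We write it additively and denote the image of $x\in L$ by $\bar x$. The commutator induces a map $V\times V\to Z$ which is a homomorphism in each variable, and every automorphism of $L$ preserves $Z$. Moving the factors of $f$ which involve $x$ to the left therefore gives
\[
f(x,y)=f_1(x)\,f_2(y)\,c(\bar x,\bar y),
\]
where $c:V\times V\to Z$ is a homomorphism in each variable. The images of $f_1(x)$ and $f_2(y)$ in $V$ are $A\bar x$ and $B\bar y$, for some endomorphisms $A,B$ of $V$.

View $\delta_f$ as the bilinear map $\bbC[L]\times\bbC[L]\to\bbC[L]$ which extends $f$. For a character $\chi$ of $Z$, let $e_\chi\in\bbC[Z]$ be the primitive idempotent on which $Z$ acts by $\chi$. These idempotents are central in $\bbC[L]$ and sum to $1$. So $\delta_f$ is the sum of the $|Z|$ bilinear maps which extend $(x,y)\mapsto e_\chi f(x,y)$.

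Fix $\chi$. Write $V$ as a direct sum of cyclic groups with generators $\bar g_1,\dots,\bar g_d$ of orders $o_1,\dots,o_d$. Rescale $e_\chi g_i$ to an element $F_i$ with $F_i^{o_i}=e_\chi$. Then $F_iF_j=\zeta_{ij}F_jF_i$, where $\zeta_{ij}=\chi([g_i,g_j])$ has order dividing both $o_i$ and $o_j$. For $u=\sum u_i\bar g_i$ put $E_u=F_1^{u_1}\cdots F_d^{u_d}$, with $E_0=e_\chi$. Each $e_\chi g$, $g\in L$, is a scalar multiple of $E_{\bar g}$, and
\[
E_uE_v=\sigma_0(u,v)E_{u+v}\quad;\qquad \sigma_0(u,v)=\prod_{i>j}\zeta_{ij}^{u_iv_j}.
\]
Hence there are scalars $\lambda_1(x)$ and $\lambda_2(y)$ with
\[
e_\chi f(x,y)=\lambda_1(x)\lambda_2(y)\,\sigma(\bar x,\bar y)\,E_{A\bar x+B\bar y}\quad;\qquad
\sigma(u,v)=\chi(c(u,v))\,\sigma_0(Au,Bv).
\]
Here $\sigma$ is a bicharacter, so this map is a restriction of a tensor as in Lemma~\ref{l:bichar}. Summing over $\chi$ gives $R(\delta_f)\le12C_\tau|Z||V|^{\tau/2}\le12C_\tau|L|^{\tau/2}$.
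\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:blocks}]
For $a,b\in G$ let
\[
L(a,b)=\bigcap_{g\in\langle a,b\rangle}H^g .
\]
This is the largest subgroup of $H$ normalized by $a$ and $b$. Write $L=L(a,b)$ and let $x,y\in L$. The elements $xa$ and $yb$ normalize $L$, so $L\le L(xa,yb)$. In particular $x^{-1},y^{-1}\in L(xa,yb)$, and the same argument gives the reverse inclusion. Thus $L(\cdot,\cdot)$ is constant on the \emph{block} $La\times Lb$, and the distinct blocks partition $G\times G$.

In $w(xa,yb)$, move all the letters $a^{\pm1},b^{\pm1}$ to the right. This conjugates the letters $x^{\pm1},y^{\pm1}$ by elements of $\langle a,b\rangle$, so
\begin{equation}\label{e:block}
w(xa,yb)=f(x,y)\,w(a,b)\quad;\qquad x,y\in L,
\end{equation}
for a twisted word $f$ on $L$. Up to renaming variables, the terms of $\delta_{G,w}$ indexed by the block therefore form $\delta_f$.

If a block meets $X\times X$, then its subgroup $L$ has order at least $m$. By Lemma~\ref{l:twisted} its tensor has rank at most $12C_\tau|L|^2/m^{2-\tau/2}$. The sizes $|L|^2$ of these blocks add up to at most $n^2$, and $\delta_{G,w}|_{X\times X}$ is a restriction of the sum of their tensors. This proves the bound.

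For $a,b\in X_\theta$, the subgroup $H\cap C_G(a)\cap C_G(b)$ is normalized by $a$ and $b$. Its index in $H$ is at most $|a^G||b^G|<n^{2\theta}$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:entropy}]
Let $\Gamma=G\times G$ act on $G$ by $(u,v)\cdot g=ugv^{-1}$. This action is transitive. Write $\Ent$ for Shannon entropy with natural logarithms. For a random element $\xi$ of $\Gamma$ put
\[
\Phi(\xi)=\Ent(\xi)-\frac2{|G|}\sum_{g\in G}\Ent(\xi\cdot g).
\]
This is a continuous function of the law of $\xi$, so it attains its maximum. It is unchanged when $\xi$ is multiplied on either side by a fixed element of $\Gamma$. Taking $\xi$ uniform on the diagonal subgroup shows that
\begin{equation}\label{e:diag}
\max\Phi\ge\ln|G|-2h(G).
\end{equation}

We claim that if $\xi$ and $\eta$ are independent maximizers, then $\zeta=\xi\eta$ is a maximizer. By the chain rule,
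\[
\Ent(\zeta)+\Ent(\eta\mid\zeta)=\Ent(\xi)+\Ent(\eta).
\]
For each $g\in G$,
\begin{align*}
\Ent(\zeta\cdot g)+\Ent(\eta\cdot g\mid\zeta)&\le\Ent(\zeta\cdot g,\ \eta\cdot g)\\
&=\Ent(\eta\cdot g)+\sum_{g'\in G}\Pr(\eta\cdot g=g')\,\Ent(\xi\cdot g').
\end{align*}
Sum over $g$, and use $\sum_g\Pr(\eta\cdot g=g')=1$. Together with the previous identity, this gives
\[
\Phi(\zeta)+\sum_{\gamma}\Pr(\zeta=\gamma)\,\Phi(\eta\mid\zeta=\gamma)\ge\Phi(\xi)+\Phi(\eta)=2\max\Phi,
\]
where $\gamma$ runs over the support of $\zeta$. The sum on the left is at most $\max\Phi$, and the claim follows.

By compactness, choose a maximizer $\xi$ whose entropy is as large as possible. After a translation, its support $S$ contains the identity. Let $\eta$ be an independent copy of $\xi$, and let $\gamma\in\Gamma$. Then $\zeta=\xi\gamma\eta\gamma^{-1}$ is a maximizer, and
\[
\Ent(\zeta)\ge\Ent(\zeta\mid\eta)=\Ent(\xi).
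\]
Equality must hold, so $\zeta$ is independent of $\eta$. Thus the law of $\xi\gamma s\gamma^{-1}$ is the same for all $s\in S$, and taking $s=1$ shows that it is the law of $\xi$. So the law of $\xi$ is invariant under right multiplication by the normal closure $K$ of $S$ in $\Gamma$. Since $S\subseteq K$, it is uniform on $K$.

As $K$ is normal in $\Gamma$, all its orbits on $G$ have the same size $m$. The stabilizer of $1\in G$ in $K$ is the diagonal copy of $H=\{u\in G:(u,u)\in K\}$, and $H$ is normal in $G$. Hence $|K|=m|H|$ and
\[
\max\Phi=\ln|K|-2\ln m=\ln(|H|/m).
\]
For $u\in H$ and $g\in G$, the group $K$ contains $(u,u)^{-1}(u^g,u)=([u,g],1)$. So it contains $[H,G]\times1$, and the orbit of $1$ contains $[H,G]$. Therefore $m\ge|[H,G]|$, and the lemma follows from~\eqref{e:diag}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:subgroup}]
Let $(x,y)$ be uniform among the $\kappa(G)|G|$ commuting pairs in $G$. Each of $x$ and $y$ equals a given $g$ with probability $|C_G(g)|/(\kappa(G)|G|)$. So $\bbE|x^G|=|G|/\kappa(G)\le1/\varepsilon$, and by Jensen's inequality
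\[
\bbE\ln|x^G|=\bbE\ln|y^G|\le\ln(1/\varepsilon).
\]
Given $y$, the element $x$ is uniform in $C_G(y)$, and its class in $C_G(y)$ is contained in $x^G$. Hence $\bbE\,h(C_G(y))\le\ln(1/\varepsilon)$, and
\[
\bbE\big[\ln|C_G(y)|-2h(C_G(y))\big]\ge\ln|G|-3\ln(1/\varepsilon).
\]
Fix $y$ for which the bracket is at least its mean, and apply Lemma~\ref{l:entropy} to $C_G(y)$. We get an abelian section $H/[H,C_G(y)]$ of $G$, of order at least $\varepsilon^3|G|$. Lemma~\ref{l:thompson} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By~\eqref{e:real} it suffices to bound the complex rank. Take $\theta=5/28$ and $X=X_\theta$. Proposition~\ref{p:large} gives
\[
R(\delta_{G,w})\le R\big(\delta_{G,w}|_{X\times X}\big)+O\big(n^{2-1/28}\big).
\]
If $|X|\le n^{1-1/56}$, the first term is at most $|X|^2\le n^{2-1/28}$.

Otherwise $\kappa(G)\ge|X|/n^\theta\ge n^{1-11/56}$. By Proposition~\ref{p:subgroup}, $G$ has a subgroup $H$ of class at most two with $|H|\ge n^{1-33/56}=n^{23/56}$. Apply Proposition~\ref{p:blocks} with $\tau=8/3$ and $m=|H|/n^{2\theta}\ge n^{3/56}$. It gives
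\[
R\big(\delta_{G,w}|_{X\times X}\big)\le12C_{8/3}\,\frac{n^2}{m^{2/3}}\le12C_{8/3}\,n^{2-1/28}.
\]
None of the constants depends on $G$ or $w$.
\end{proof}

\subsection{Proofs for Section~\ref{s:special}}

\begin{proof}[Proof of Corollary~\ref{c:few}]
Take $\theta=0.3$. Then $|X_\theta|\le\kappa(G)n^{0.3}\le n^{0.97}$, so the part of the tensor on $X_\theta\times X_\theta$ has rank at most $n^{1.94}$. The rest has complex rank $O(n^{1.94})$ by Proposition~\ref{p:large}. Now use~\eqref{e:real}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:normal}]
Part (2) follows from Proposition~\ref{p:blocks}, with $H=N$, $X=G$ and $m=|N|$, and from~\eqref{e:real}.

For part (1), equation~\eqref{e:block} writes $\delta_{G,w}$ as a sum of $|G:N|^2$ tensors of twisted words on $N$. Since $N$ is abelian, each twisted word has the form $f(u,v)=Au+Bv$ for endomorphisms $A,B$ of $N$. By Fourier inversion,
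\[
\delta_f=\frac1{|N|}\sum_\chi\Big(\sum_u\chi(Au)x_u\Big)\Big(\sum_v\chi(Bv)y_v\Big)\Big(\sum_t\overline{\chi(t)}z_t\Big),
\]
where $\chi$ runs over the characters of $N$. A real character contributes real rank at most $1$, and a pair of conjugate characters contributes at most $3$. So $\rank(\delta_f)\le\frac32|N|$. If $N$ has exponent $2$, all its characters are real and $\rank(\delta_f)\le|N|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:extra}]
Let $s$ be the central involution of $G$. The tensor product $\phi$ of the two-dimensional representations of the $d$ dihedral factors is a real, absolutely irreducible representation of $G$ of degree $2^d$, with $\phi(s)=-I$. So $\bbC[G]$ has the algebra of $2^d\times2^d$ matrices as a direct factor. Hence $\delta_{G,ab}$ restricts to $\langle2^d,2^d,2^d\rangle$, and its rank is at least $2^{d\omega}=(|G|/2)^{\omega/2}$.

We recall the definition of the box-rank from~\cite{SLT}. One decomposes $\bbR^G$ into the spaces of matrix coefficients of the basic self-conjugate representations, of which $\phi$ is one. The triples of representations on which the tensor has a non-zero projection are covered by product sets, called boxes. A box whose three sides span spaces of dimensions $D_1,D_2,D_3$ costs $\min(D_1D_2,D_1D_3,D_2D_3)$. The box-rank is the least total cost of a cover.

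The matrix coefficients of $\phi$ span a space of dimension $4^d=|G|/2$, which therefore consists of all the functions that change sign under multiplication by $s$. If both exponent sums of $w$ are odd, then $w(s,1)=w(1,s)=s$ and $w(1,1)=w(s,s)=1$. Evaluating $\delta_{G,w}$ with each of its three arguments equal to the vector $1_1-1_s$ gives $4$. So the projection on the triple $(\phi,\phi,\phi)$ is non-zero, and any box containing this triple costs at least $(|G|/2)^2$.
\end{proof}

\end{document}
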